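# ON THE COMPUTATIONAL COMPLEXITY OF LINEAR EQUATIONS OVER SEMIRINGS OF RATIONAL NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear programming, integer feasibility and integer programming all ask whether Ax = b has a solution with entries in some semiring of rational numbers. This paper considers that question for every fixed finitely generated semiring of rationals. An arithmetic criterion decides whether the problem is in P, NP-complete or PSPACE-hard, and solutions of polynomial size are guaranteed exactly in the first two cases. In every hard case other than integer programming itself, one equation in a fixed number of variables is already hard. Over the semiring generated by 2/3 the problem is PSPACE-complete. Over a semiring with two explicit generators it is undecidable. The corresponding theorem of the alternative is also examined.

## 1. Introduction

Kannan and Monma [8] compare the problems of solving Ax = b with x nonnegative, with x integer, and with x both. They observe that the theorems of the alternative for the first two problems become one another when a single word is changed. Both have the following form, for a suitable set S:

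> Either (i) Ax = b has a solution x ∈ Sⁿ, or (ii) some real y satisfies yA ∈ Sⁿ and yb ∉ S, but not both.

What happens when other words are substituted?

Let S be a set of rationals containing 0 and 1. Statements (i) and (ii) always exclude each other exactly when S is a *semiring*, that is, closed under addition and multiplication. In one direction this is the identity yb = (yA)x. In the other, if u, x ∈ Sⁿ and ux ∉ S, take (A, b) to be an integral multiple of (u, ux).

For a fixed semiring S we therefore study the question IP(S): "Given an m×n integral matrix A and an integral vector b, is there an x ∈ Sⁿ with Ax = b?" Integer programming is the case S = N = {0, 1, 2, …}. For that case, solvable systems have solutions of polynomial size [3], [5], [8], and the problem is in P when n is fixed [9].

Section 2 classifies the finitely generated semirings. It shows precisely when the first of these two facts survives. It also shows that, unless P = NP, N is the only one of these semirings for which IP(S) is NP-hard but becomes polynomial when n is fixed. Section 3 treats semirings with one and two generators and then returns to the theorem of the alternative.

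## 2. An elementary classification of the problems IP(S)

Let S = N[g₁, g₂, …] be generated by finitely many nonzero rationals. A *monomial* is a product of generators, the empty product being 1. The elements of S are the finite sums of monomials.

Fractions are written in lowest terms. The ring generated by S is R = Z[1/Q], where Q is the product of the denominators of the generators. Its nonnegative part is denoted by R₊. *Size* means length in binary. Constants and polynomials may depend on S unless stated otherwise.

**Theorem 1:** There is an absolute constant n₀ such that every finitely generated semiring S of rationals is of exactly one of the following types.

(a) S = R, or else R ≠ Z and S = R₊. Then IP(S) is in P.

(b) Every nonzero element of S is at least 1. Then IP(S) is NP-complete. If S ≠ N, it is NP-complete for one equation with positive coefficients in n₀ variables.

(c) S has no negative element, S meets the open interval (0,1), and some prime divides the numerator of every element of S ∩ (0,1). Then IP(S) is PSPACE-hard for one equation with positive coefficients in n₀ variables.

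For types (a) and (b), every solvable system has a solution of polynomial size. For type (c), there are solvable equations in n₀ variables, of arbitrarily large size Λ, all of whose solutions have size 2^{Ω(Λ)}.

The algorithms for type (a) are those of Abdi, Cornuéjols, Guenin and Tunçel [1], whose work on dense additive groups is the closest to ours. The same groups are not available for types (b) and (c). Jonsson and Thapper [6] classify linear equations with semilinear side conditions, which do not include membership in these semirings. The algebraic structure of semirings of rationals is studied by Kala, Kepka, Korbelář and Phillips [7]. In particular, the inequality between a number and its valuation in the proof of Lemma 3 comes from their description of maximal semirings. Nguyen and Pak [13] obtain hardness with a fixed number of integer variables by alternating quantifiers; no alternation is used here.

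**Proof of Theorem 1:**

Two lemmas are needed to show that the three types cover all cases.

**Lemma 1:** Let ρ_i = p_i/q_i, for i = 1, …, k, be positive. Suppose the denominator of the rational x divides lcm(q₁, …, q_k)^H. Then

$$x=d_0+\sum_{i=1}^k\sum_{t=1}^H d_{it}\,\rho_i^{\,t},$$

where d₀ and the d_{it} are integers and 0 ≤ d_{it} < q_i.

**Proof:** The groups q_i^{−H}Z add up to lcm(q₁, …, q_k)^{−H}Z, so we may take k = 1. Choose d_H with d_H p^H ≡ q^H x (mod q). Then x − d_H ρ^H lies in q^{−(H−1)}Z. Now repeat. ∎

**Lemma 2:** Suppose S has no negative element and meets (0,1), and no prime divides all the numerators in S ∩ (0,1). Then S = R₊.

**Proof:** For each prime there is a μ ∈ S ∩ (0,1) whose numerator it does not divide. If the prime divides the denominator of a generator g, it also divides that of gμ^t, which lies in (0,1) for large t. Hence we can choose ρ_i = p_i/q_i in S ∩ (0,1), i = 1, …, k, such that gcd(p₁, …, p_k) = 1 and every prime factor of Q divides some q_i.

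Put Γ = Σ q_i/(1−ρ_i). If x ∈ R and x ≥ Γ, then d₀ ≥ 0 in Lemma 1, so x ∈ S. Since q_i is a unit of R, multiplying by ρ_i^t gives

$$p_i^{\,t}R\cap[\Gamma\rho_i^{\,t},\infty)\subseteq S. \tag{1}$$

Let x ∈ R be positive, and choose t with Γρ_i^t < x/k for all i. The gcd condition lets us write x = Σ x_i with x_i ∈ p_i^t R. The group (p₁⋯p_k)^t R is dense in the reals. By transferring elements of this group between the summands, we can bring every x_i arbitrarily close to x/k. Then every x_i lies in S by (1), and so does x. ∎

If S contains a negative number −p/q, it contains −p + (p−1) = −1, so S = R. Together with Lemma 2, this shows that S has one of the three types. The types are disjoint, because R contains −1, and R₊ contains 1/Q.

We next prove the upper bounds.

**Case 1: type (a).** Membership in R can be tested in polynomial time. By [1, Section 3], one can find in polynomial time a solution of Ax = b in Rⁿ whenever one exists. If R contains Z[1/p] for some prime p, the same holds for a point of Rⁿ in any rational polyhedron. This gives both assertions about type (a).

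**Case 2: type (b).** We may assume that all generators exceed 1. Let J be the union of the supports of the vectors z ≥ 0 with Az = 0. By adding extreme rays, choose such a z that is integral, of polynomial size, and has support J. The coordinates outside J are bounded on {x ≥ 0 : Ax = b}. Their maxima occur at vertices, so they are bounded by a number β of polynomial size.

Suppose x ∈ Sⁿ is a solution. A monomial not exceeding β has degree O(log β), so there are polynomially many such monomials. Thus each x_j with j ∉ J has a *short expression*: a polynomial-size list of monomials with binary multiplicities.

Keep these coordinates. By Case 1, the others may be replaced by elements of R of polynomial size while preserving Ax = b. By Lemma 1, applied to the generators, each new coordinate is an integer of polynomial size plus a short expression. Adding a polynomial-size integer multiple of z makes all these integers nonnegative. The result is a solution in Sⁿ given by short expressions, so IP(S) is in NP.

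It remains to prove the lower bounds. IP(N) is known to be NP-hard; see [8]. So let S be of type (c), or of type (b) with S ≠ N. For a prime ℓ, write v(x) for the exponent of ℓ in the rational x, with v(0) = ∞.

**Lemma 3:** There are a prime ℓ, a rational ρ ∈ (0,1) with v(ρ) > 0, and a number γ > 1 such that:

(∗) for every integer k, a monomial μ with v(μ) ≤ v(ρ^k) satisfies μ = ρ^k or μ ≥ γρ^k.

Moreover, ρ is a monomial for type (c), and 1/ρ is a monomial for type (b).

**Proof:** We first find θ ∈ (0,1) such that g ≥ θ^{v(g)} for every generator g.

For type (b), let ℓ divide the denominator of a generator. Let θ be the maximum of g^{1/v(g)} over the generators with v(g) < 0, attained at g₀. Then θ < 1, and the inequality holds for these generators. It holds for the others because g ≥ 1. Put ρ = 1/g₀.

For type (c), let ℓ be the common prime. Some generator is less than 1, and it has positive valuation. Let θ be the minimum of g^{1/v(g)} over the generators with v(g) > 0, attained at g₀. Again θ < 1, and the inequality holds for these generators. If v(g) ≤ 0, the monomial g^{v(g₀)} g₀^{−v(g)} has valuation zero and is therefore at least 1. This gives the inequality for g. Put ρ = g₀.

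In both cases ρ = θ^{v(ρ)}. The function ε(μ) = μθ^{−v(μ)} is multiplicative and is at least 1 on the generators. Let γ be the least of 1/θ and those values ε(g) that exceed 1. If v(μ) ≤ v(ρ^k), then

$$\mu/\rho^k=\varepsilon(\mu)\,(1/\theta)^{\,v(\rho^k)-v(\mu)}$$

is a product of factors, each equal to 1 or at least γ. ∎

The next lemma shows that size and divisibility together can force a particular monomial to occur in a solution.

**Lemma 4:** Assume (∗). Let the a_j be rationals with a_j ≥ α > 0 and v(a_j) ≥ 0. Suppose Σ a_j x_j = cρ^k, where each x_j is written as a sum of monomials, v(c) ≤ 0 and c < γα. Then v(c) = 0, and one of the monomials equals ρ^k.

**Proof:** Some term a_j μ has valuation at most that of the sum. Hence v(μ) ≤ v(c) + v(ρ^k) ≤ v(ρ^k). All terms are positive, so αμ ≤ cρ^k < γαρ^k. By (∗), μ = ρ^k, and then v(c) = 0. ∎

We use this lemma to make one equation follow a computation.

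A *queue machine* has states and symbols in {0, …, h−1} and a set of instructions τ = (u, σ, u′, σ′). A configuration is C = (w; σ₀, …, σ_{L−1}). Instruction τ applies if (w, σ₀) = (u, σ), and it produces

$$C'=(u';\ \sigma_1,\dots,\sigma_{L-1},\sigma').$$

A configuration is *accepted* if the all-zero configuration can be reached from it.

The queue is a circular tape with a one-way head. It can simulate a nondeterministic linear-space Turing machine at one circuit per move. The ends of the tape and the scanned cell are marked. For a left move, the machine guesses that it is at the preceding cell and checks the guess at the next step. After acceptance it erases the tape and enters state 0.

Apply this to machines for quantified Boolean formulas, for satisfiability, and for counting in binary. Combining them gives one fixed queue machine with three properties:

1. Deciding whether C is accepted is PSPACE-hard.
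2. Deciding whether C is accepted within T steps, with T in unary, is NP-hard.
3. For arbitrarily large L, some C is accepted but requires 2^{Ω(L)} steps.

Let n₀ be one more than the number of its instructions.

Property (∗) is preserved when ρ is replaced by a positive power. We may therefore assume

$$\rho<\tfrac12,\qquad \gamma(1-\rho)>1,\qquad \ell^{\,v(\rho)}\ge \ell h^2 .$$

Define

$$\langle C\rangle=\ell\Big(w+h\sum_{i<L}\sigma_i\rho^i\Big),\qquad d_\tau=\ell\,(u+h\sigma-\rho u'-h\sigma'\rho^L).$$

Form C′ as above, whether or not τ applies to C. Then

$$\langle C\rangle-d_\tau=\delta+\rho\langle C'\rangle,\qquad\text{where }\ \delta=\ell\,(w-u+h(\sigma_0-\sigma)). \tag{2}$$

The integer δ vanishes exactly when τ applies. Otherwise v(δ) < v(ρ), because |δ| < ℓh².

The numbers ⟨C⟩, |d_τ| and |δ|/ρ are all at most K = 2ℓh²/ρ, whatever the value of L. Since γ(1−ρ) > 1, we can fix an integer M prime to ℓ such that α = M(1−ρ) − K is positive and M + 2K < γα. For an integer k, consider the equation

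$$Mx_0+\sum_\tau\big(M(1-\rho)+d_\tau\big)\,x_\tau=\rho^k\,(M+\langle C\rangle). \tag{3}$$

Its coefficients are at least α and have nonnegative valuation. After clearing denominators it has size O(L + |k|).

If the instructions τ₀, …, τ_{t−1} accept C, then (2) telescopes, and (3) is solved by

$$x_\tau=\sum_{i:\ \tau_i=\tau}\rho^{k+i},\qquad x_0=\rho^{k+t}. \tag{4}$$

**Lemma 5:** If x solves (3) with entries in S, then for some t the configuration C is accepted in t steps and x₀ = ρ^{k+t}.

**Proof:** Write the entries as sums of monomials and use induction on the total number of monomials. We have v(M + ⟨C⟩) = 0. By Lemma 4, the monomial ρ^k occurs in some entry. Remove one occurrence.

Suppose it occurred in x_τ. By (2), the right-hand side becomes

$$\rho^{k+1}\,(M+\langle C'\rangle+\delta/\rho).$$

The factor in parentheses is at most M + 2K. If δ ≠ 0, its valuation is negative, contrary to Lemma 4. So τ applies to C, and what remains is a solution of (3) for C′ and k+1. The induction hypothesis finishes this case.

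Suppose it occurred in x₀. The right-hand side becomes ρ^k⟨C⟩. By definition ⟨C⟩ = Σ δ_i ρ^i with integers 0 ≤ δ_i < ℓh². If δ_i were the first nonzero one, the right-hand side would be cρ^{k+i+1} with v(c) < 0 and c ≤ K. This again contradicts Lemma 4. So C is all zero, no monomial remains, and t = 0. ∎

For type (c), take k = 0. The numbers (4) lie in S, so (3) is solvable exactly when C is accepted. Property 1 gives PSPACE-hardness. Every solution has x₀ = ρ^t, which has size at least t, so property 3 gives the exponential lower bound.

For type (b), take k = −T. Now ρ^j lies in S exactly when j ≤ 0. So (3) is solvable exactly when C is accepted within T steps, and property 2 gives NP-hardness. This completes the proof of Theorem 1. ∎

## 3. Variations of IP(S)

Theorem 1 gives no upper bound for type (c). We show that one generator leads to PSPACE-completeness, while two can lead to undecidability. Table I collects the complexity results.

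### One generator

The upper bound below adapts the carry automata used for addition in a rational base; see [2], [10].

**Theorem 2:** If 1 < p < q and gcd(p,q) = 1, then IP(N[p/q]) is PSPACE-complete.

**Proof:** Put ρ = p/q. An element of N[ρ] ∩ (0,1) is a sum of positive powers of ρ, so p divides its numerator. Thus N[ρ] is of type (c).

Since qρ^i = pρ^{i−1}, every vector over N[ρ] can be written as x = Σ_{i=0}^H ρ^i x^{(i)}, with x^{(0)} ∈ Nⁿ and x^{(i)} ∈ {0, …, q−1}ⁿ for i ≥ 1. If Ax = b, the vectors c_i = Σ_{t>i} ρ^{t−i} A x^{(t)} satisfy

$$c_H=0,\qquad c_{i-1}=\rho\,(c_i+Ax^{(i)}),\qquad Ax^{(0)}=b-c_0 .$$

The first two relations put the entries of c_i in Z[1/q], and the last two put them in Z[1/p]. Hence they are integers. Their absolute values are at most naq/(1−ρ), where a is the largest absolute value of an entry of A.

Conversely, these relations imply Ax = b. A nondeterministic algorithm can therefore guess x^{(H)}, x^{(H−1)}, … in turn, storing only the current integral vector c_i. It stops when it chooses and tests the last relation, which is an instance of IP(N). This uses polynomial space, and nondeterministic polynomial space equals PSPACE by Savitch's theorem. ∎

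### Two generators

Narendran [12] proved undecidability for linear systems over the polynomial semiring N[X]; see also Dong [4]. The next theorem obtains it inside the rational numbers, with integer coefficients. Its proof uses expansions in two bases. Villemaire [16] used two integer bases to obtain an undecidable first-order theory, and Nieuwveld [14] showed that for coprime bases the existential part of that theory is decidable.

**Theorem 3:** Let q = 1009, r = 2⁵·3³·5²·7/q² and s = 2·3·5·7/q. There are fixed m and n for which IP(N[r,s]) is undecidable on systems of m equations in n variables.

**Proof of Theorem 3:**

Both r and s are less than 1/4. Also s/r = 1009/720 > 7/5 and r/s⁵ > 7/5. The last paragraph of the proof of Lemma 3, with θ = ρ, therefore gives (∗) with γ = 7/5 for both (ρ, ℓ) = (r, 7) and (ρ, ℓ) = (s, 2). In both cases γ(1−ρ) > 1.

Take a finite automaton with initial state u₀. Introduce a variable y_τ for each transition and a variable x_u for each accepting state, and put x_u = 0 for the other states. For every state u write

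$$x_u+\sum_{\tau\text{ leaves }u}y_\tau=[u=u_0]+\rho\sum_{\tau\text{ enters }u}y_\tau , \tag{5}$$

where the bracket is 1 if u = u₀ and 0 otherwise. These are the flow equations of a discounted Markov decision process [15].

**Lemma 6:** For ρ = r or ρ = s, the solutions of (5) over N[r,s] correspond to the accepting runs τ₀, …, τ_{H−1} of the automaton. The correspondence is y_τ = Σ_{i: τ_i = τ} ρ^i, with x_u = ρ^H at the last state and x_u = 0 elsewhere.

**Proof:** A run clearly gives a solution. Conversely, adding the equations gives Σ x_u + (1−ρ) Σ y_τ = 1. When the right-hand side of this equation is ρ^k, Lemma 4 shows that the monomial ρ^k occurs. Removing it from some y_τ leaves ρ^{k+1}, and removing it from some x_u leaves zero.

Hence, for some H, the monomials in the y's are 1, ρ, …, ρ^{H−1}, once each, and the only monomial in the x's is ρ^H. Each side of (5) is now a sum of distinct powers of ρ. As ρ < 1/2, the two sides contain the same powers. This says that the transitions form an accepting run. ∎

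*The machine.* There is a fixed two-counter machine whose halting problem on inputs (k,0) is undecidable [11]. Following Minsky, store the counters as the exponents of 2 and 3 in a register w, initially w₀ = 2^k.

A step uses the state and w mod 6 to select a new state and a pair (e,f) with f dividing w. It then replaces w by ew/f. The pairs are:

- (2,1) and (3,1) for increments;
- (5,2) and (5,3) for decrements;
- (5,1) for an idle step.

By inserting idle steps, arrange that the first step is idle and independent of the input, and that every decrement is followed by an idle step.

Let step t use the pair (e_t, f_t). Split it into two *tests*, numbered 2t and 2t+1:

$$z_t=e_tw_t,\qquad z_t=f_tw_{t+1}.$$

Here w_{t+1}/w_t = e_t/f_t and z_{t+1}/z_t = e_{t+1}/f_t. So both sequences grow by a factor of at least 5/3 at each step.

Every test has the form z = ew with e = 1, 2, 3 or 5. Assign to it the prime p = 7, 5, 3 or 2, respectively. This prime has exponent e in r and exponent 1 in s. The test therefore says that r^w and s^z have the same valuation at p.

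*The automata.* Two automata 𝒜 and ℬ read separate words, with positions numbered from 0. A letter consists of an optional mark and 24 integer digits of absolute value less than q², one on each of the tracks 0, …, 23. The marks in each word are numbered from 0.

Automaton 𝒜 treats the position w′_t of its mark t as the register value at time t. It counts positions modulo 6 and so computes step t at that mark. It requires its last mark to be the one at which the machine is in the halting state.

Automaton ℬ knows step 0 in advance. At its mark t, in position z′_t, it checks that f_t divides z′_t. It then computes step t+1 from z′_t/f_t mod 6, by counting positions modulo 36. It requires its last mark to be the one whose step enters the halting state.

For each test j of the computation it simulates, each automaton defines *block j* of its word. This block begins at mark ⌈j/2⌉ for 𝒜 and at mark ⌊j/2⌋ for ℬ. It ends just before the fourth following mark, or at the end of the word if there is no such mark. Block j is assigned to track j mod 24. Each automaton checks two further conditions:

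- every track is zero outside the blocks assigned to it;
- the first digit of block j on its track is not divisible by the prime of test j.

All this needs only finitely many states.

*The system.* Write (5) for 𝒜 with ρ = r, and for ℬ with ρ = s. By Lemma 6, the value Σ d_i r^i of the digits on a track of 𝒜 is a linear form in the variables. So is the value Σ d′_i s^i of a track of ℬ. Add 24 equations saying that corresponding tracks have equal values.

Finally, let 𝒜 remember whether it has seen a mark, and require the variables of the transitions that read the first mark to add up to r^{w₀}. This says w′₀ = w₀. Only this equation depends on the input, so m and n are fixed. Clear denominators. We claim that the system is solvable exactly when the machine halts.

*Suppose the machine halts.* Put the marks at the true values w_t and z_t. For a test z = ew with prime p, let

$$\xi=r^w s^z/p^z=r^w\,(s/p)^z=s^z\,(r/p^e)^w .$$

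By Lemma 1, expand (s/p)^z in powers r⁰, …, r^z, and expand (r/p^e)^w in powers s⁰, …, s^{2w}. Both numbers lie in (0,1) and have valuation zero at p. So the constant digits lie strictly between −q² and 1, and they are not divisible by p.

Thus ξ has an expansion in base r on positions from w to at most 6w, and one in base s on positions from z to at most 3z. Since (5/3)⁴ > 6, these fit in the two blocks of the test, provided the words are long enough. Write them there. Corresponding tracks then have equal values, and the system is solvable.

*Suppose the machine does not halt but the system is solvable.* List the marks in the order w′₀, z′₀, w′₁, z′₁, …, numbering the terms from 0. Test j relates terms j and j+1. We show by induction that every term exists and has its true value. This is impossible, because the words are finite.

The claim holds for term 0. Assume it for terms 0, …, j, and put t = ⌊j/2⌋. Both automata have computed steps 0, …, t correctly. So term j+1 exists, and both automata assign the correct prime p to test j.

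Write the values of track j mod 24 in the two words as X⁻ + X⁺ and Y⁻ + Y⁺. The minus parts come from the positions before block j. We first show that X⁻ = Y⁻.

If j < 24, both are zero. Otherwise put W = w_{t−7}. The earlier blocks on this track end before position W in the first word, and before position z_{t−8} ≤ 3W in the second. Hence

$$X^--Y^-\in q^{-3W}\mathbb Z .$$

In both words, block j starts at position w_t or later. For ℬ this holds because z′_t > z_{t−1} ≥ w_t. Also w_t ≥ (5/3)⁷W > 30W and 4⁵ > q. Therefore

$$|X^--Y^-|=|Y^+-X^+|\le \tfrac83\,q^2\,4^{-w_t}<q^{\,3-6W}\le q^{-3W}.$$

It follows that X⁻ = Y⁻, and so X⁺ = Y⁺.

The first digit of each of these two sums is not divisible by p, and all later terms have larger valuation at p. Comparing valuations shows that the starting positions of the two blocks satisfy test j. So term j+1 has its true value. ∎

### The theorem of the alternative

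Say that S *satisfies the alternative* if the statement displayed in Section 1 holds for all integral A and b. Rings of rationals do so by [1, Theorem 2.7]: if (i) fails, there is a real y with yA integral and yb ∉ S. The nonnegative rationals do so by Farkas' lemma. One might expect these to be the only examples, but they are not.

**Theorem 4:** A finitely generated semiring of rationals satisfies the alternative if and only if it is a ring. However, for every B > 0 there is a semiring of nonnegative rationals that satisfies the alternative, has finitely many elements in each bounded interval, and agrees with N on [0,B].

**Proof:** Suppose S is finitely generated and is not a ring, so that it has no negative element. Let p be a prime not dividing Q. The equation px₁ − px₂ = 1 has no solution in S. The conditions py ∈ S and −py ∈ S force y = 0. So both (i) and (ii) fail.

For the second assertion, enumerate all pairs (A,b) and build S in stages, starting from N. We keep a finitely generated semiring S′ with generators greater than 1, and a bound B′ ≥ max(B,1). All later generators will exceed B′, so the union S will agree with S′ on [0,B′].

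At stage t, raise B′ to at least t and adjoin a large integer plus 1/t. This ensures that every rational, after adding any sufficiently large integer, lies in S. Then treat the t-th pair as follows.

If Ax = b has no nonnegative solution, Farkas' lemma gives an integral y with yA ≥ 0 and yb < 0. So (ii) holds.

Otherwise, define J and z as in Case 2 of Theorem 1, and let I be the complement of J. By linear programming duality there is an integral w with wA_j = 0 for j ∈ J and wA_j ≥ 1 for j ∈ I. Put β = wb ≥ 0. Let F be the finite set of vectors indexed by I with entries in S′ ∩ [0, 2β+2].

*Case 1: for some x ∈ F, the vector b − A_I x lies in the span of the columns of A_J.* Complete x to a rational solution and add a large integer multiple of z. This gives (i).

*Case 2: there is no such x.* Choose an integral u with uA_J = 0 and u(b − A_I x) ≠ 0 for all x ∈ F. Choose a prime ℓ that divides none of the numerators of these numbers and none of the denominators of the generators of S′. Put y = Kw + u/ℓ, with the integer K so large that

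$$yA_j>\max(K/2,\,B')\quad(j\in I),\qquad yb<K(\beta+1)<K^2/4 .$$

Adjoin the numbers yA_j for j ∈ I.

Suppose yb lay in the enlarged semiring. A product of two new generators exceeds yb. So we would have yb = c + yA_I x with c ∈ S′ and x ∈ F, that is,

$$u(b-A_Ix)/\ell=c-Kw(b-A_Ix).$$

The left side has ℓ in its denominator and the right side does not, a contradiction. Now raise B′ above yb. Then yb stays outside S, and (ii) holds. ∎

The results above do not determine which semirings of type (c) with several generators give a decidable problem. Nor do they decide whether membership of a single number in N[r,s] can be tested. The difficulty in Theorem 3 does not lie in recognizing solutions, since every coordinate of a solution there is a sum of distinct powers of r or of s.

| Semiring S | Restriction | Complexity of IP(S) |
|---|---|---|
| 1. Type (a), e.g. N[2/3, 3/5] = Z[1/15]₊ | none | P [1] |
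| 2. N | none | NP-complete [3], [5], [8] |
| 3. N | n fixed | P [9] |
| 4. Type (b), S ≠ N, e.g. N[3/2] | none, or m = 1, n = n₀ | NP-complete (Theorem 1) |
| 5. Type (c), e.g. N[2/3, 2/5] | none, or m = 1, n = n₀ | PSPACE-hard (Theorem 1) |
| 6. N[p/q], 1 < p < q coprime | none, or m = 1, n = n₀ | PSPACE-complete (Theorems 1, 2) |
| 7. N[210/1009, 151200/1009²] | none, or suitable fixed m, n | Undecidable (Theorem 3) |

**Table I.**
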